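\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Partial uniformity tests on the hypercube and the golden ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\eps_h$ be the supremum, over all $p$, of the Kolmogorov distance from uniformity of a distribution on $[0,1]^p$ whose $h$-dimensional margins are uniform. We prove that $\eps_h$ has exact order $\varphi^{-h}$, where $\varphi$ is the golden ratio, and that its first values are $1$, $e^{-1}$, $1/4-e^{-3}$ and $e^{-2}$.
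For fixed $\eps>\eps_h$ and large $p$, a test computable in polynomial time detects every alternative at distance at least $\eps$ with $O((p\log p)^{h/2})$ observations. For $\eps<\eps_{h-1}$, this order is necessary for any statistic of bounded order to show a standardized shift of its mean, and the exponent $h/2$ is necessary for procedures that make polynomially many statistical queries. Unrestricted tests need a sample size of order $p$ only.
\end{abstract}

\section{Introduction}

Deciding whether a sample is uniform on $C=[0,1]^p$ is a basic step in the validation of Monte Carlo generators. Through the transformation of \cite{Ros}, it also covers goodness of fit to any given multivariate density. The classical measure of departure is the Kolmogorov distance
\[
d(F)=\sup_{t\in C}|F(t)-v(t)|,\qquad v(t)=t_1t_2\cdots t_p .
\]
The Kolmogorov--Smirnov test detects any fixed distance with $O(p)$ observations, by the bound of \cite{HNWW}. Its statistic, however, is NP-hard to compute (\cite{GSW}), and practical tests rely on simpler quantities, such as the distances between observations (\cite{YM}).

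Caba\~na and Caba\~na (\cite{CC}) base their tests on a decomposition of the empirical process into $2^p-1$ terms, determined by functions on the faces of $C$ that they call {\em tents}. For large $p$ they propose {\em partial tests}, which keep the tents of dimension at most $h$ and give up consistency. The analogous decomposition for independence testing is found in \cite{Deh,GR}, and \cite{BP} studies its truncation in high dimension. Two questions arise: how much does the truncation lose, and can another computable test lose less?

Section \ref{blind} answers the first one. The alternatives that leave every retained tent with its null law reach a distance $\eps_h$ given by a moment problem for the Poisson law, and
\[
\eps_h\asymp\varphi^{-h},\qquad \varphi=(1+\sqrt5)/2 .
\]
Section \ref{tests} shows that a suitably weighted partial test detects every fixed distance larger than $\eps_h$ with $O((p\log p)^{h/2})$ observations. Section \ref{powers} answers the second question within two standard classes, statistics of low order and statistical queries. In the senses defined there, they cannot go below $\eps_h$ with fewer than about $p^{(h+1)/2}$ observations, whichever interactions they use. For arbitrary polynomial-time tests we obtain only a weaker, conditional bound.

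The estimate $\eps_h\le 2^{-\Omega(h)}$ is the theorem of Even, Goldreich, Luby, Nisan and Veli\v ckovi\'c on limited independence and rectangles (\cite{EGLNV}). As far as we know, its optimal rate had not been determined. The probability that $h$-wise independent bits all equal one is related to moment problems in \cite{BGP,PYY}. The Poisson moment problem is also Selberg's model problem in sieve theory (\cite{Sel,Bra}), where one asks for which means the mass at zero must be positive.

On the Boolean cube, O'Donnell and Zhao (\cite{OZ}) distinguish the uniform law from laws far from $h$-wise uniformity with about $p^{h/2}$ observations. Thresholds at half-integer powers, governed by $h$-wise uniformity, are known for random constraint satisfaction problems (\cite{AOW,FPV,KMOW}). These works guided Sections \ref{tests} and \ref{powers}. Here the alternative is arbitrary, and each side of the box on which it deviates may be at any scale, which is the source of the factor $\log p$. See \cite{BDF} for recent work on testing in distances defined by other classes of functions.

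Throughout, $c$ and $\kappa$ are positive constants that may change from line to line. They are absolute in \S\ref{golden}. Elsewhere they may depend on the fixed parameters, such as $h$ and $\eps$, but not on $p$, $n$ or $F$.

\section{Distributions whose tents of dimension at most $h$ vanish}\label{blind}

\subsection{Tents of a distribution and a Poisson moment problem}

Let $J=\{1,\dots,p\}$ and $\HH=\{H\subset J:1\le\#H\le h\}$. If $U$ has distribution function $F$ on $C$, the $H$-tent of $F$ in the sense of \cite{CC} is
\[
\T_HF(t)=\E\prod_{j\in H}(\un_{\{U_j\le t_j\}}-t_j),
\]
and $F(t)-v(t)=\sum_{H\ne\emptyset}\T_HF(t)\prod_{j\notin H}t_j$. The empirical tent of a sample of size $n$ is $\sqrt n\,\T_HF_n$, where $F_n$ is the empirical distribution function.

We call $F$ {\em $h$-wise uniform} if its margins of dimension at most $h$ are uniform, or equivalently if $\T_HF=0$ for all $H\in\HH$. In that case each empirical tent with $H\in\HH$ has exactly its null law, for every $n$.

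Let $\N=\{0,1,2,\dots\}$ and let $\pi_\lambda$ be the Poisson law of mean $\lambda$. Denote by $\M_h(\lambda)$ the set of laws on $\N$ with the same first $h$ moments as $\pi_\lambda$, and define
\begin{equation}\label{defeps}
\eps_h=\sup_{\lambda>0}\ \sup_{\nu\in\M_h(\lambda)}|\nu(0)-e^{-\lambda}| .
\end{equation}

\begin{theorem}\label{main} Let $h\ge1$.
\begin{itemize}
\item[(i)] The supremum of $d(F)$ over all $p$ and all $h$-wise uniform $F$ on $[0,1]^p$ equals $\eps_h$.
\item[(ii)] There are absolute constants $c,\kappa>0$ such that $c\,\varphi^{-h}\le\eps_h\le\kappa\,\varphi^{-h}$.
\item[(iii)] $\eps_1=1$, $\eps_2=e^{-1}$, $\eps_3=\frac14-e^{-3}$ and $\eps_4=e^{-2}$.
\end{itemize}
\end{theorem}

Part (i) is proved in \S\ref{transfer}, part (ii) in \S\ref{golden} and part (iii) in the Appendix.

\begin{remark}
By independent randomization, any $h$-wise independent events $A_j$ can be written as $\{U_j\le\pr A_j\}$ with $U$ $h$-wise uniform. Hence $|\pr(\bigcap_jA_j)-\prod_j\pr A_j|\le\kappa\varphi^{-h}$ for any number of events with any probabilities, and only the constant can be improved.
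\end{remark}

\subsection{Extremal laws and bounding polynomials}

Write $G_\nu(z)=\sum_x\nu(x)z^x$, with $0^0=1$. The first lemma is a form of the classical principal representation in the discrete moment problem (see \cite{Pre}).

\begin{lemma}\label{extremal}
For $h\ge0$ and $\lambda>0$, some finitely supported $\nu_*$ minimizes the moment of order $h+1$ over $\M_h(\lambda)$. For each $r\ge0$ there is a polynomial $P_r$ of degree at most $h$, equal to $r^x$ on the support of $\nu_*$, such that $(r-1)^{h+1}(r^x-P_r(x))\ge0$ on $\N$. Consequently
\begin{equation}\label{order}
(r-1)^{h+1}\bigl(G_\nu(r)-G_{\nu_*}(r)\bigr)\ge0\qquad\mbox{for all }\nu\in\M_h(\lambda).
\end{equation}
\end{lemma}

{\bf Proof.} A minimizer $\nu_*$ exists by tightness, uniform integrability and Fatou's lemma. Its first $h+1$ moments form a boundary point of the convex set of all such moment vectors. A supporting hyperplane gives a nonzero polynomial $W$ of degree at most $h+1$, nonnegative on $\N$, with $\int W\,d\nu_*=0$. Since $\int W\,d\pi_\lambda>0$, the coefficient of $x^{h+1}$ is positive, and we normalize it to one.

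Suppose that $W$ has at most $h$ zeros in $\N$, and let $V$ be the monic polynomial having exactly these as simple zeros. Subtracting from $W$ the multiple $\min\{W(x)/V(x):x\in\N,\,V(x)>0\}$ of $V$ preserves all its properties and adds a zero. So we may assume that $W$ has $h+1$ distinct zeros in $\N$. They include the support of $\nu_*$.

Let $P_r$ interpolate $r^x$ at these zeros. For $r>0$ the interpolation error at $x$ is $W(x)\,r^\xi(\log r)^{h+1}/(h+1)!$ for some real $\xi$, and this has the stated sign. The case $r=0$ follows by continuity. Integration gives (\ref{order}).\qed

\begin{lemma}\label{escape}
If $\nu\in\M_{h-1}(\lambda)$ and its moment of order $h$ is at most that of $\pi_\lambda$, then $|\nu(0)-e^{-\lambda}|\le\eps_h$.
\end{lemma}

{\bf Proof.} Let $\Delta\ge0$ be the difference of the two moments. Let $\omega_M$ be the signed measure that takes the divided difference at $0,1,\dots,h-1,M$. It annihilates polynomials of degree less than $h$ and gives $x^h$ the value one. Its mass at $M$ is positive, and its other masses tend to zero as $M\to\infty$. Thus $(1-\eta)(\nu+\Delta\omega_M)+\eta\pi_\lambda\in\M_h(\lambda)$ for $0<\eta<1$ and large $M$. Let $M\to\infty$ and then $\eta\to0$.\qed

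Apply Lemma \ref{extremal} with $r=0$, once for $h$ and once for $h-1$, and use Lemma \ref{escape} in the second case. We obtain, for each $\lambda$, polynomials $P^-$ and $P^+$ of degree at most $h$ such that
\begin{equation}\label{sandwich}
P^-\le\un_{\{0\}}\le P^+\ \mbox{ on }\N,\qquad\Bigl|\int P^\pm d\pi_\lambda-e^{-\lambda}\Bigr|\le\eps_h .
\end{equation}
For $\lambda=0$ we can take $1-x$ and $1$.

\subsection{From the hypercube to the Poisson law and back}\label{transfer}

\begin{lemma}\label{robust}
If $F$ is $h$-wise uniform, then $d(F)\le\eps_h$. Moreover, for each $\eta\in(0,1)$ there is $\kappa=\kappa(h,\eta)$ such that every $F$ satisfies
\begin{equation}\label{star}
|F(t)-v(t)|\le\eps_h+\eta+\kappa\sum_{H\in\HH}|\T_HF(t)|\qquad\mbox{whenever }v(t)\ge\eta .
\end{equation}
\end{lemma}

{\bf Proof.} Let $v(t)>0$, $\lambda_j=-\log t_j$ and $\lambda=\sum_j\lambda_j$. Let $M_j$ have law $\pi_{\lambda_j}$ conditioned to be positive, with $M_j=1$ if $\lambda_j=0$. Take these variables independent of each other and of $U$, and put
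\[
N=\sum_jM_j\un_{\{U_j>t_j\}} .
\]
Then $F(t)=\pr(N=0)$, and $N$ has law $\pi_\lambda$ when $U$ is uniform.

If $P$ has degree at most $h$, then $\E(P(N)\mid U)$ is a multilinear polynomial of degree at most $h$ in the indicators. Expanding it around their null means gives
\[
\E P(N)=\int P\,d\pi_\lambda+\sum_{H\in\HH}b_H\T_HF(t),\qquad
b_H=\sum_{I\subset H}(-1)^{\#I}\,\E P\Bigl(N_H+\sum_{j\in I}M_j\Bigr),
\]
where $N_H$ is an independent Poisson variable of mean $\sum_{j\notin H}\lambda_j$. With $P=P^\pm$ this proves the first assertion, the case $v(t)=0$ being trivial.

If $\eps_h$ is replaced by $\eps_h+\eta$, each pair $P^\pm$ satisfies (\ref{sandwich}) in a neighbourhood of its $\lambda$. So finitely many pairs serve all $\lambda\in[0,\log(1/\eta)]$. On this range the moments of $M_j$ and $N_H$ up to order $h$ are bounded, and hence so are the $b_H$.\qed

For the converse we use densities built from the elementary symmetric polynomials $e_m$. The proof of the next lemma is in the Appendix.

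\begin{lemma}\label{density}
Let $0<\eps<\eps_h$. There are $\lambda,\delta>0$, an integer $K>h$ and real numbers $a_{h+1},\dots,a_K$ such that
\begin{equation}\label{far}
e^{-\lambda}\Bigl|\sum_{m=h+1}^Ka_m\frac{(-\lambda)^m}{m!}\Bigr|>\eps ,
\end{equation}
and $\Psi(y):=1+\sum_{m=h+1}^Ka_me_m(y)$ is positive for every real vector $y$, of any length, for which some $N\in\N$ satisfies
\begin{equation}\label{sums}
\Bigl|\sum_jy_j-N+\lambda\Bigr|\le\delta(1+N),\qquad\Bigl|\sum_jy_j^i-N\Bigr|\le\delta(1+N)\quad(2\le i\le K).
\end{equation}
\end{lemma}

{\bf Proof of Theorem \ref{main}-(i).} Lemma \ref{robust} gives one inequality. For the other, let $\eps<\eps_h$, $q=\lambda/p$ and $y_j=\un_{\{u_j>1-q\}}-q$. For large $p$, (\ref{sums}) holds on all of $C$ with $N=\#\{j:u_j>1-q\}$. The $y_j$ are independent and centred under Lebesgue measure, so $\Psi(y)$ is an $h$-wise uniform density. At $t=(1-q,\dots,1-q)$ its distribution function equals $v(t)\Psi(-q,\dots,-q)$. Therefore $|F(t)-v(t)|$ tends to the left-hand side of (\ref{far}).\qed

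\subsection{The golden ratio}\label{golden}

The upper bound rests on the following inequality, whose conclusion does not involve $\lambda$.

\begin{lemma}\label{koebe}
Let $G$ be entire, with a zero of order at least $k$ at $1$. If $|G(z)|\le Ae^{\lambda(|z|-1)}$ for $|z|\ge\varphi^{-3}$, then $|G(0)|\le A\varphi^{-k}$.
\end{lemma}

{\bf Proof.} Put $\beta=1/\varphi$, so that $1-\beta^2=\beta$, and let $z(\omega)=\beta\omega/(1-\beta\omega)^2$. This function is analytic on the closed unit disc, with $z(0)=0$ and $z(\beta)=1$. On the unit circle,
\[
|z(\omega)|=\frac{1-\beta^2}{|1-\beta\omega|^2}
\]
is a Poisson kernel. Its mean is one and its minimum is $\varphi^{-3}$. Hence the mean of $\log|G(z(\omega))|$ on the circle is at most $\log A$. Since $G\circ z$ has a zero of order at least $k$ at $\beta$, Jensen's formula gives $|G(0)|\le A\beta^k$.\qed

{\bf Proof of Theorem \ref{main}-(ii).} Let $\nu\in\M_h(\lambda)$. The entire function $G(z)=G_{\nu_*}(z)-e^{\lambda(z-1)}$ has a zero of order at least $h+1$ at $1$, and $|G_{\nu_*}(z)|\le G_{\nu_*}(|z|)$.

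\medskip
{\em Deviations from below.} If $h$ is odd, (\ref{order}) gives $G_{\nu_*}(r)\le e^{\lambda(r-1)}$ for all $r\ge0$, and also $\nu(0)\ge\nu_*(0)$. Lemma \ref{koebe} applies with $A=2$. Using $h-1$ in place of an even $h\ge2$, we get
\begin{equation}\label{below}
e^{-\lambda}-\nu(0)\le2\varphi^{-h},
\end{equation}
which holds trivially for $h=0$ as well.

\medskip
{\em Deviations from above.} For $0<s\le1$, differentiation at $z=1$ shows that $G_\nu(1-s+sz)$ and $G'_\nu(1-s+sz)/\lambda$ are the generating functions of laws in $\M_h(\lambda s)$ and $\M_{h-1}(\lambda s)$, respectively. Apply (\ref{below}) to the second law, in the manner of Buchstab's iteration in sieve theory:
\begin{align}
\nu(0)-e^{-\lambda}&=\int_0^1\bigl(\lambda e^{-\lambda s}-G'_\nu(1-s)\bigr)ds\nonumber\\
&\le\int_0^\infty\min(e^{-x},2\varphi^{1-h})\,dx\le\kappa h\varphi^{-h}.\label{rough}
\end{align}

It remains to remove the factor $h$, and we may assume that $h$ is even. Suppose first that $\lambda\le h/2$. For $\varphi^{-3}\le r<1$, apply (\ref{rough}) to the law generated by $G_{\nu_*}(r+(1-r)z)$. Since $\lambda(1-r)\le0.39\,h$ and $\log\varphi>0.48$,
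\[
G_{\nu_*}(r)\le e^{\lambda(r-1)}+\kappa h\varphi^{-h}\le\kappa' e^{\lambda(r-1)} .
\]
For $r\ge1$ the same bound follows from (\ref{order}). Now (\ref{order}) at $r=0$ and Lemma \ref{koebe} give $\nu(0)\le\nu_*(0)\le e^{-\lambda}+\kappa\varphi^{-h}$.

If $\lambda>h/2$, take $s=h/(2\lambda)$. The previous case gives $\nu(0)\le G_\nu(1-s)\le e^{-h/2}+\kappa\varphi^{-h}$, and $e^{-1/2}<1/\varphi$. This completes the upper bound.

\medskip
{\em A law that attains the order.} The Bessel functions satisfy $e^{\lambda(s-1/s)}=\sum_{l\in\mathbf Z}J_l(2\lambda)s^l$. Taking the constant term in $s$ of $s^ke^{\lambda s+\lambda(z-1)/s}$ in two ways, we find
\[
\sum_{x\in\N}\pi_\lambda(x)J_{x-k}(2\lambda)z^x=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^{2j+k}(z-1)^{j+k}}{j!\,(j+k)!} .
\]
So $x\mapsto J_{x-k}(2\lambda)$ is orthogonal in $L^2(\pi_\lambda)$ to the polynomials of degree less than $k$. Let $m=h+2$. Since $2J_l'=J_{l-1}-J_{l+1}$, the function $x\mapsto J'_{x-m}(2\lambda)$ is orthogonal to those of degree at most $h$.

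For every integer $l$ and $y>0$, Bessel's integral gives
\[
J_l'(y)=\frac1\pi\int_0^1ds\int_{\{\theta\in[0,\pi]:\,\sin\theta>s\}}\sin(l\theta-y\sin\theta)\,d\theta .
\]
By van der Corput's second derivative test, the inner integral is at most $\kappa(ys)^{-1/2}$ in absolute value. Thus $|J_l'(y)|\le\kappa y^{-1/2}$ uniformly in $l$. It follows that, for a small absolute constant $c$,
\[
\nu(x)=\pi_\lambda(x)\bigl(1+c\sqrt\lambda\,J'_{x-m}(2\lambda)\bigr)
\]
defines a law in $\M_h(\lambda)$. It satisfies $|\nu(0)-e^{-\lambda}|=c\sqrt\lambda\,e^{-\lambda}|J'_m(2\lambda)|$, and in particular $\eps_h>0$ for every $h$.

Debye's formula (\cite[\S10.19]{NIST}) states that, for fixed $a>0$ and $m\to\infty$,
\[
J_m'(m/\cosh a)\sim\Bigl(\frac{\sinh2a}{4\pi m}\Bigr)^{1/2}e^{m(\tanh a-a)} .
\]
Take $a=\log\varphi$, for which $\cosh a=\sqrt5/2$ and $\tanh a=1/\sqrt5$, and let $\lambda=m/\sqrt5$. Then $\sqrt\lambda\,e^{-\lambda}J_m'(2\lambda)$ is asymptotic to a positive constant times $\varphi^{-m}$.\qed

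\section{A uniformity test based on weighted tents}\label{tests}

In this section we fix $h\ge2$ and $\eps\in(\eps_h,1)$, and put $\eta=(\eps-\eps_h)/8$.

\subsection{The weighted norms}

A box of appreciable volume in high dimension has almost all its sides close to one. We therefore replace the Lebesgue measure used in \cite{CC} by
\[
w(dt)=(1-t)^{-2}\,dt,\qquad0\le t\le1-\eta/p ,
\]
and take norms and inner products of $H$-tents in $L^2(w^{\otimes H})$.

\begin{lemma}\label{signal}
If $d(F)>\eps_h+6\eta$, then $\sum_{H\in\HH}\|\T_HF\|^2\ge c$, where $c>0$ depends only on $h$ and $\eta$.
\end{lemma}

{\bf Proof.} Choose $t^0$ with $|F(t^0)-v(t^0)|>\eps_h+6\eta$. Write $s_j=1-t_j^0$, $\Lambda=\log(1/\eta)$ and $\gamma=\eta/\Lambda$. We shall use that $F$ is monotone, that $v$ is 1-Lipschitz for the $\ell^1$ distance, and that $v(t^0)\ge\eta$ implies $\sum_js_j\le\Lambda$. We modify $t^0$ and then draw a point $t$ with independent coordinates, as follows.
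\begin{itemize}
\item If $F(t^0)>v(t^0)$, increase $t^0$ if necessary until $v(t^0)\ge\eta$, and replace by zero every $s_j<2\eta/p$. Draw $1-t_j$ uniformly from $[(1-\gamma)s_j,s_j]$.
\item If $F(t^0)<v(t^0)$, then $v(t^0)>6\eta$. Replace $s_j$ by $\max(s_j,\eta/p)$, and draw $1-t_j$ uniformly from $[s_j,(1+\gamma)s_j]$.
\end{itemize}
In both cases $F$ moves in the favourable direction and $v$ changes by at most $4\eta$. Hence $v(t)\ge\eta$ and $|F(t)-v(t)|>\eps_h+2\eta$, and (\ref{star}) gives $\sum_{H\in\HH}|\T_HF(t)|\ge c$.

A tent that involves a coordinate with $s_j=0$ vanishes at $t$. For the other coordinates, the law of $t_j$ has density at most $4s_j/\gamma$ with respect to $w$. Taking expectations and using the Cauchy--Schwarz inequality twice,
\[
c\le\sum_{H\in\HH}\|\T_HF\|\prod_{j\in H}(4s_j/\gamma)^{1/2}\le e^{2\Lambda/\gamma}\Bigl(\sum_{H\in\HH}\|\T_HF\|^2\Bigr)^{1/2}.
\]
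\qed

\subsection{Computing the statistic}

For $u,u'\in[0,1]$, let $x=(1-u)\vee(\eta/p)$ and $x'=(1-u')\vee(\eta/p)$. Direct integration gives
\[
k(u,u'):=\int(\un_{\{u\le t\}}-t)(\un_{\{u'\le t\}}-t)\,w(dt)=\frac1{x\vee x'}+\log(xx')-\frac\eta p .
\]
Let $T_H$ and $T_H'$ be the empirical tents of two independent samples $(U_i)$ and $(U_l')$, each of size $m$. Our statistic is
\begin{equation}\label{stat}
S=\sum_{H\in\HH}\langle T_H,T_H'\rangle=\frac1m\sum_{i,l=1}^m\ \sum_{r=1}^he_r\bigl(k(U_{i,1},U'_{l,1}),\dots,k(U_{i,p},U'_{l,p})\bigr).
\end{equation}
The numbers $e_1(y),\dots,e_h(y)$ are the first coefficients of $\prod_j(1+zy_j)$, and are obtained in $O(hp)$ operations. The sets $H$ never have to be listed.

The kernel satisfies $0\le k(u,u)\le p/\eta$, $\int k(u,u')\,du'=0$ and $\int k(u,u)\,du\le\log(p/\eta)$. Moreover,
\[
\iint k^2=\iint_{[\eta/p,1]^2}\frac{(s\wedge s'-ss')^2}{(ss')^2}\,ds\,ds'\le2\log(p/\eta).
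\]
Under uniformity, therefore, $\E S=0$ and
\begin{equation}\label{nullvar}
\var\, S\le s_p^2:=\sum_{r=1}^h\binom pr\bigl(2\log(p/\eta)\bigr)^r\le\kappa(p\log p)^h .
\end{equation}
If instead $d(F)\ge\eps$, Lemma \ref{signal} gives
\begin{equation}\label{shift}
\frac{\E S}{s_p}=\frac m{s_p}\sum_{H\in\HH}\|\T_HF\|^2\ge\frac{c\,m}{(p\log p)^{h/2}} .
\end{equation}

\subsection{The weighted partial test}

Given $\alpha\in(0,1)$ and a sample of size $n=2Rm$, proceed as follows:
\begin{enumerate}
\item compute $Q(U_i)=\sum_jk(U_{i,j},U_{i,j})$ for every observation, and reject uniformity if one of these numbers exceeds $(h+2)\eta^{-1}p\log p$;
\item split the sample into $R$ pairs of groups of size $m$, and compute the values $S_1,\dots,S_R$ of (\ref{stat});
\item reject uniformity if $\max_r|S_r|>s_p\sqrt{2R/\alpha}$.
\end{enumerate}

\begin{theorem}\label{upper}
Let $h\ge2$, $\eps_h<\eps<1$ and $\alpha\in(0,1)$. There are constants $R$ and $\kappa_0$ such that, for $m=\lceil\kappa_0(p\log p)^{h/2}\rceil$ and all large $p$, the test has level at most $\alpha$ and power at least $1-\alpha$ against every $F$ with $d(F)\ge\eps$. It takes $O(hpn^2)$ arithmetic operations and evaluations of logarithms.
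\end{theorem}

{\bf Proof.} Under uniformity, step 3 rejects with probability at most $\alpha/2$, by (\ref{nullvar}). Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{\eta Q(U)/p}\le e^{2\eta\log(p/\eta)}\le p/\eta$. So step 1 rejects with probability at most $n\eta^{-1}p^{-h-1}\to0$.

Let $d(F)\ge\eps$, and let $C_0$ be the set of points that pass step 1. If $F$ gives $C_0$ mass at most $1-\eta$, step 1 rejects with probability tending to one. Otherwise, conditionally on passing step 1, the sample is i.i.d.\ from a law on $C_0$ at distance more than $\eps-\eta$ from uniformity. We work with this law. It may give $S$ a very large variance, so we shall compare the second and fourth moments.

Let $\Phi(u)=\bigl(\prod_{j\in H}(\un_{\{u_j\le t_j\}}-t_j)\bigr)_{H\in\HH}$, an element of $\bigoplus_HL^2(w^{\otimes H})$. Put $\mu=\E\Phi(U)$ and $\xi=\Phi(U)-\mu$, and let $\Sigma$ be the covariance operator of $\xi$. Lemma \ref{signal} gives $\|\mu\|^2\ge c$. On $C_0$ we have $\|\Phi\|^2\le\sum_{r=1}^hQ^r$, so $\|\xi\|^2\le\rho:=\kappa(p\log p)^h$. Write $mS=m^2\|\mu\|^2+X+Y$, where
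\[
X=m\sum_i\langle\mu,\xi_i\rangle+m\sum_l\langle\mu,\xi_l'\rangle,\qquad Y=\sum_{i,l}\langle\xi_i,\xi_l'\rangle .
\]
The three terms are orthogonal. With $b^2=\E(mS)^2$ and $\kappa_0$ large, it follows that
\[
\rho\le m^2\|\mu\|^2\le b,\qquad\E X^2\le b^2,\qquad\E Y^2=m^2\,\mathrm{tr}\,\Sigma^2\le b^2 .
\]
The summands of $X$ are independent, centred and bounded by $m\|\mu\|\sqrt\rho\le b$, so $\E X^4\le4b^4$. In the expansion of $\E Y^4$, only the terms in which every index is repeated survive. Using $\mathrm{tr}\,\Sigma^4\le(\mathrm{tr}\,\Sigma^2)^2$ and $\langle\Sigma\xi,\xi\rangle\le\rho(\mathrm{tr}\,\Sigma^2)^{1/2}$, we get
\begin{align*}
\E Y^4&\le9m^4(\mathrm{tr}\,\Sigma^2)^2+6m^3\E\langle\Sigma\xi,\xi\rangle^2+m^2\E\langle\xi,\xi'\rangle^4\\
&\le9b^4+6\rho b^3+\rho^2b^2\le16b^4 .
\end{align*}
Hence $\E(mS)^4\le(5b)^4$. By the Paley--Zygmund inequality, $|S|\ge b/(2m)\ge cm/2$ with probability at least $9\cdot10^{-4}$. Choose $R$ so that $(1-9\cdot10^{-4})^R\le\alpha$, and then $\kappa_0$ so that $cm/2>s_p\sqrt{2R/\alpha}$.\qed

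\section{A description of the attainable powers}\label{powers}

\subsection{Statistics of low order and statistical queries}

We arrange the sample as an $n\times p$ matrix with one observation in each row.

\begin{definition} $ $
\begin{itemize}
\item A statistic has {\em order at most $D$} if it is a sum of square integrable terms, and either each term depends on at most $D$ rows, or each term depends on at most $D$ columns.
\item A {\em statistical query of accuracy $n$} (\cite{FGRVX}) is a measurable function $\psi:C\to[0,1]$. An admissible answer is any number within $\max\{1/n,\sqrt{b(1-b)/n}\}$ of $b=\int\psi\,dF$.
\end{itemize}
\end{definition}

The terms are otherwise arbitrary. A $U$- or $V$-statistic of degree $D$ with square integrable terms has order at most $D$. The Cram\'er--von Mises statistic and every weighted sum of all $2^p-1$ squared norms of tents have order at most two. The statistic of the partial s-test of \cite{CC}, with exact $p$-values and tents of dimension up to $D$, has order at most $D$. So does the number of tents that the partial m-test finds significant.

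Part (i) below is a bound of the low-degree type (\cite{Hop}); related notions of degree appear in \cite{BBHLS,Kun}. The passage from moments to queries in part (ii) follows \cite{BBHLS}.

\begin{theorem}\label{lower}
Let $h\ge2$ and $0<\eps<\eps_{h-1}$. For large $p$ there is a random distribution $F$ on $C$, always with $d(F)>\eps$, such that the following holds as $p\to\infty$, for any integers $1\le D\le p^{1/10}$.
\begin{itemize}
\item[(i)] Let $\E_0$ refer to uniform samples, and $\E_1$ to samples obtained by first drawing $F$. If $nD^{h/2-1}=o((p\log p)^{h/2})$, then
\[
|\E_1T-\E_0T|\le o(1)\sqrt{\var_0T}
\]
uniformly over the statistics $T$ of order at most $D$.
\item[(ii)] Suppose that $nD^{h/2}=o((p\log p)^{h/2})$. For any adaptive, possibly randomized procedure that makes at most $e^D$ queries of accuracy $n$, with probability tending to one the exact null means are admissible answers under $F$ to all its queries.
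\end{itemize}
\end{theorem}

{\bf Proof.} Apply Lemma \ref{density} with $h-1$ in place of $h$, so that $\Psi=1+\sum_{m=h}^Ka_me_m$. In this proof, norms and inner products of functions refer to Lebesgue measure. Put $q=p^{-7/10}$ and $\tau=(p\log p)^{-1/2}$.

\medskip
{\em The alternatives.} We hide a box whose sides are spread over $L=\lfloor\frac1{10}\log_4p\rfloor$ scales. For $1\le l\le L$ let
\[
q_l=4^lp^{-4/5}\le q,\qquad\theta_l=\frac\lambda{pLq_l},\qquad y_l(u)=\un_{\{u>1-q_l\}}-q_l .
\]
For large $p$, $\theta:=\sum_{l\ge1}\theta_l\le p^{-1/5}$. Set $q_0=0$, $\theta_0=1-\theta$ and $y_0=-\theta_0^{-1}\sum_{l\ge1}\theta_ly_l$. Then $|y_0|\le2\theta$, $\|y_0\|^2\le4\theta\lambda/p$, and $\|y_l\|^2\le q$ for all $l\ge0$. Draw independent labels $\sigma_1,\dots,\sigma_p$ with $\pr(\sigma_j=l)=\theta_l$, so that $\E y_{\sigma_j}=0$ as a function. Define
\[
f_\sigma(u)=\Psi\bigl(y_{\sigma_1}(u_1),\dots,y_{\sigma_p}(u_p)\bigr).
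\]
This function has integral one and is bounded in absolute value by $\kappa p^K$.

Call $\sigma$ {\em good} if $|\sum_jq_{\sigma_j}-\lambda|\le p^{-1/5}$. By Bernstein's inequality this fails with probability at most $e^{-cp^{1/5}}$. The same inequality shows that, for fixed $\sigma$, both $|\sum_{\sigma_j=0}y_0(u_j)|$ and $\sum_{\sigma_j=0}y_0(u_j)^2$ are at most $\delta/2$ outside a subset of $C$ of measure $e^{-cp^{1/5}}$. For good $\sigma$ and $u$ outside that subset, (\ref{sums}) holds with $N=\#\{j:u_j>1-q_{\sigma_j}\}$, so $f_\sigma(u)>0$. Therefore the density $\tilde f_\sigma=f_\sigma^+/\int f_\sigma^+$ satisfies
\begin{equation}\label{close}
\|\tilde f_\sigma-f_\sigma\|\le e^{-cp^{1/5}} .
\end{equation}

Let $F$ have density $\tilde f_\sigma$, with $\sigma$ conditioned to be good. For $t_j=1-q_{\sigma_j}$, the integral of $f_\sigma$ over $[0,t]$ is $v(t)\Psi(-q_{\sigma_1},\dots,-q_{\sigma_p})$. So $|F(t)-v(t)|$ tends to the left-hand side of (\ref{far}) uniformly over good $\sigma$, and $d(F)>\eps$ for large $p$.

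\medskip
{\em Inner products.} Let $\sigma$ and $\sigma'$ be independent and unconditioned, and let $r_j=\langle y_{\sigma_j},y_{\sigma_j'}\rangle$. Then
\[
Z:=\langle f_\sigma,f_{\sigma'}\rangle-1=\sum_{m=h}^Ka_m^2e_m(r_1,\dots,r_p).
\]
The $r_j$ are i.i.d., centred and bounded by $q$. Their second moment is the squared Hilbert--Schmidt norm of $\sum_{l\ge0}\theta_ly_l\otimes y_l$. By the Cauchy--Schwarz inequality this operator is at most $\theta_0^{-1}\sum_{l\ge1}\theta_ly_l\otimes y_l$. Hence
\[
p\,\E r_1^2\le4p\sum_{l,l'\ge1}\theta_l\theta_{l'}(q_l\wedge q_{l'})^2=\frac{4\lambda^2}{pL^2}\sum_{l,l'=1}^L4^{-|l-l'|}\le\kappa\tau^2 .
\]
Let $X=|\sum_jr_j|+(\sum_jr_j^2)^{1/2}$. Bernstein's inequality gives $(\E X^s)^{1/s}\le\kappa(\sqrt s\,\tau+sq)\le\kappa'\sqrt s\,\tau$ for $1\le s\le p^{1/4}$. Newton's identities give $|e_m(r)|\le\kappa X^m$ for $m\le K$. Thus
\begin{equation}\label{moments}
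(\E|Z|^s)^{1/s}\le\kappa(s\tau^2)^{h/2},\qquad1\le s\le p^{1/5}.
\end{equation}

\medskip
{\em Proof of (i).} The density of the sample under $\E_1$ is $\tilde\LL=\E(\tilde f_\sigma^{\otimes n}\mid\sigma\mbox{ good})$. Consider the Hoeffding decomposition with respect to the $np$ entries of the matrix. Let $\Pi$ be the orthogonal projection on the nonconstant components that involve at most $D$ rows or at most $D$ columns. Since $\E_1T-\E_0T=\langle\Pi\tilde\LL,T-\E_0T\rangle$, it suffices to show that $\|\Pi\tilde\LL\|\to0$.

We first treat $\LL=\E f_\sigma^{\otimes n}$. Put $a_0=1$, and $a_m=0$ for $0<m<h$ and for $m>K$. The component of $\LL$ that involves the entries $H_i\subset J$ in row $i$, for $i=1,\dots,n$, has squared norm
\[
\E\prod_{i=1}^n\Bigl(a_{\#H_i}^2\prod_{j\in H_i}r_j\Bigr).
\]
By (\ref{moments}), for $1\le s\le20D$ the components with exactly $s$ nonempty rows have total squared norm
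\[
\binom ns\E Z^s\le\bigl(\kappa n\tau^hs^{h/2-1}\bigr)^s .
\]
The sum of these bounds tends to zero by hypothesis.

The other components retained by $\Pi$ have $s>20D$ nonempty rows and lie within $D$ columns. For a given set of $D$ columns and given $s$, their total squared norm is at most $(\kappa n(Dq)^h)^s$. As $n\le(p\log p)^{h/2}$ and $Dq\le p^{-3/5}$, this is at most $p^{-s/10}$. Their sum is thus at most $p^D\sum_{s>20D}p^{-s/10}\to0$. We conclude that $\|\Pi\LL\|\to0$.

Finally, $\|\Pi(\tilde\LL-\LL)\|^2$ is at most the sum of the squared norms of the margins of $\tilde\LL-\LL$ on the $e^{O(D\log p)}$ sets of at most $D$ rows or at most $D$ columns. The margin of $f_\sigma^{\otimes n}$ on such a set of rows is a product of at most $D$ factors of norm at most $\kappa p^K$. Its margin on such a set of columns is a product of $n$ factors of squared norm at most $1+\kappa(Dq)^h\le1+1/n$. Replace the factors one at a time using (\ref{close}), and discard the labels that are not good. This gives
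\[
\|\Pi(\tilde\LL-\LL)\|\le e^{O(D\log p)-cp^{1/5}}\to0 .
\]

\medskip
{\em Proof of (ii).} Let $\tilde Z=\langle\tilde f_\sigma,\tilde f_{\sigma'}\rangle-1$ for independent good $\sigma,\sigma'$. By (\ref{close}), the bound (\ref{moments}) also holds for $\tilde Z$. For a query $\psi$, put $a=\int\psi$ and $b=\int\psi\,dF$. Since $\|\psi-a\|^2\le a(1-a)$,
\[
\E(b-a)^{2D}=\bigl\langle\E(\tilde f_\sigma-1)^{\otimes2D},(\psi-a)^{\otimes2D}\bigr\rangle\le(\E\tilde Z^{2D})^{1/2}\bigl(a(1-a)\bigr)^D .
\]
So $2n(b-a)^2\le a(1-a)$ except with probability $(\kappa n\tau^hD^{h/2})^D=o(e^{-D})$. Because $a(1-a)\le b(1-b)+|b-a|$, this inequality makes $a$ an admissible answer. When every answer is the null mean, the sequence of queries does not depend on $F$, and a union bound ends the proof.\qed

The bound on means yields a statement about power for statistics with a regular null limit, such as a normal or a chi-square law.

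\begin{corollary}\label{nopower}
Let $h\ge2$, $0<\eps<\eps_{h-1}$ and $n=o((p\log p)^{h/2})$. Let $T_p$ be statistics of bounded order whose null moments all converge to those of a continuous law determined by its moments. Then the test that rejects when $T_p$ exceeds a constant has minimal power over $\{F:d(F)\ge\eps\}$ at most its size plus $o(1)$.
\end{corollary}

{\bf Proof.} Writing $T_p$ as the sum of its Hoeffding components, we see that each fixed power of $T_p$ has bounded order. Its null variance is bounded. By Theorem \ref{lower}-(i), the moments of $T_p$ have the same limits under $\E_1$ as under $\E_0$, and therefore so does its law.\qed

\subsection{Unrestricted tests}

\begin{proposition}\label{free}
Fix $\eps,\alpha\in(0,1)$. Some test with $O(p)$ observations has level at most $\alpha$ and power at least $1-\alpha$ on $\{F:d(F)\ge\eps\}$. If $n=o(p)$, every test has minimal power on this set at most its size plus $o(1)$.
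\end{proposition}

{\bf Proof.} Under uniformity $\E\,d(F_n)\le\kappa\sqrt{p/n}$, because the boxes $[0,t]$ have Vapnik--Chervonenkis dimension $p$ (see \cite{HNWW}). Under any $F$ and for fixed $t$, $\var\, F_n(t)\le1/(4n)$. So the test that rejects when $d(F_n)>\eps/2$ proves the first claim.

For the second, fix an integer $b$ and $\lambda>0$ with $1-1/b-e^{-\lambda}>\eps$. Form $m=\lfloor p/b\rfloor$ blocks of $b$ coordinates, each indexed by $\mathbf Z_b$. Call a block active if its maximum exceeds $1-\lambda/m$. Under uniformity this has probability $a\le b\lambda/m$. Given $\sigma\in\mathbf Z_b^m$, draw a uniform point and a uniform $z\in\mathbf Z_b$, and rotate each active block $i$ so that its maximum is in position $\sigma_i+z$. Let $g_\sigma$ be the resulting density.

Let $t$ equal $1-\lambda/m$ in position $\sigma_i$ of each block $i$, and $1$ elsewhere. If $z\ne0$, the point can lie outside $[0,t]$ only if some block has two coordinates above $1-\lambda/m$, an event of probability $O(1/m)$. Since $v(t)\to e^{-\lambda}$, the distance from uniformity exceeds $\eps$ for large $p$.

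For independent uniform $\sigma,\sigma'$, put $X_z=a\sum_i(b\un_{\{\sigma_i-\sigma_i'=z\}}-1)$. These variables are bounded by $\lambda b^2$ and have sum zero, so
\[
\langle g_\sigma,g_{\sigma'}\rangle=\frac1b\sum_z\prod_i\bigl(1-a+ab\un_{\{\sigma_i-\sigma_i'=z\}}\bigr)\le\frac1b\sum_ze^{X_z}\le1+\kappa\max_zX_z^2 .
\]
Hoeffding's inequality gives $\pr(|X_z|>x)\le2e^{-cmx^2}$. Hence $\E\langle g_\sigma,g_{\sigma'}\rangle^n\to1$ when $n=o(p)$. The mixture of the laws of the sample then approaches the uniform law in $\chi^2$ divergence, and so in total variation.\qed

\subsection{Arbitrary polynomial-time tests}

A {\em noisy $k$-XOR equation} in unknowns $x\in\{\pm1\}^m$ is a pair $(I,b)$. Here $I$ is a uniform $k$-subset of $\{1,\dots,m\}$, and $b$ is a sign with conditional mean $\vartheta\prod_{i\in I}x_i$, for a fixed $\vartheta\in(0,1)$. In a {\em random equation}, $b$ is an independent fair sign. A common conjecture is that, for $k\ge3$ and $\delta>0$, no polynomial-time algorithm distinguishes the two kinds from $m^{k/2-\delta}$ equations (see \cite{Ale,AOW,FPV}).

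\begin{proposition}\label{xor}
Let $\eps<\vartheta(k/2e)^k/k!$ and let $p=2m$ be large. A randomized polynomial-time map turns a random equation into a uniform point of $C$, and turns a noisy equation, for any $x$, into a point whose law has $d(F)>\eps$.
\end{proposition}

{\bf Proof.} Index the coordinates by $(i,\pm1)$ and put $q=k/(2m)$. Call $i$ active if exactly one of its two coordinates exceeds $1-q$, and let $z_i$ be the sign of the other one. Draw a uniform point. If it has exactly $k$ active indices, redraw it uniformly subject to having active set $I$ and $\prod_{i\in I}z_i=b$.

A random equation gives a uniform point. A noisy one gives density $1+\vartheta\prod_{i\ \rm active}z_ix_i$ where $k$ indices are active, and density $1$ elsewhere. With $t_{(i,x_i)}=1-q$ and $t_{(i,-x_i)}=1$,
\[
F(t)-v(t)=\vartheta\binom mkq^k(1-q)^{2m-k}\longrightarrow\vartheta\,\frac{(k/2e)^k}{k!} .
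\]
\qed

Take $k=\lfloor2a\rfloor+1$ with $a\ge1$. Under the conjecture, no polynomial-time test with $p^a$ observations detects all alternatives at distance at least $c\,4^{-a}/\sqrt a$, where $c$ depends only on $\vartheta$.

\section{Final comments}

For $\eps_h<\eps<\eps_{h-1}$, inequality (\ref{shift}) and Theorem \ref{lower}-(i) show that $(p\log p)^{h/2}$ is the exact order of the sample size at which a statistic of bounded order can have a standardized shift bounded away from zero against all alternatives at distance at least $\eps$. Theorem \ref{upper} gives a powerful test at that same order. Table \ref{sizes} lists the first steps.

\begin{table}[ht]
\caption{Order of the sample size needed for a fixed distance $\eps$, as $p\to\infty$}\label{sizes}
\medskip
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}\hline
distance&statistics of bounded order&unrestricted tests\\\hline
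$e^{-1}<\eps<1$&$p\log p$&$p$\\
$\frac14-e^{-3}<\eps<e^{-1}$&$(p\log p)^{3/2}$&$p$\\
$e^{-2}<\eps<\frac14-e^{-3}$&$(p\log p)^2$&$p$\\
$\eps_h<\eps<\eps_{h-1}$&$(p\log p)^{h/2}$&$p$\\\hline
\end{tabular}
\end{table}

Equivalently, suppose that $n=p^a$, where $a>1$ and $2a$ is not an integer. The weighted partial test detects every fixed distance above $\eps_{\lfloor2a\rfloor}\asymp\varphi^{-2a}$. Below that distance Theorem \ref{lower} applies, with $D$ a small positive power of $p$. In this sense, keeping only the tents of dimension at most $2\log n/\log p$ loses nothing.

Whether $\eps_{\lfloor2a\rfloor}$ is the limit for all polynomial-time tests remains open, since Proposition \ref{xor} gives the base $4$ in place of $\varphi^2$. We have not settled the boundary values $\eps=\eps_h$. The constants in Theorem \ref{upper} are large, and we make no claim about its test for small samples.

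\section{Appendix}

Both proofs use the Charlier polynomials $\chi_m$, defined by $\sum_m\chi_m(x)z^m=(1+z)^xe^{-\lambda z}$. They are orthogonal in $L^2(\pi_\lambda)$, with squared norms $\lambda^m/m!$ and leading coefficients $1/m!$, and $\chi_m(0)=(-\lambda)^m/m!$.

\subsection*{Proof of Lemma \ref{density}}

Choose $\lambda$ and $\nu\in\M_h(\lambda)$ with $|\nu(0)-e^{-\lambda}|>\eps$. The measure $(1+x)^h\pi_\lambda(x)$ has exponential moments, so polynomials are dense in its $L^2$ space. Take polynomials $Q_i$ that converge there to $\sqrt{\nu/\pi_\lambda}$. The mass at zero of $Q_i^2\pi_\lambda$ and its moments of order $0,\dots,h$ converge to those of $\nu$. Hence the projection $R_i$ of $Q_i^2-1$ on the polynomials of degree at most $h$, in $L^2(\pi_\lambda)$, tends to zero.

For a small $\gamma>0$, the polynomial $g_0=1+\gamma\chi_{h+1}$ is positive on $\N$, and so $g_0(x)\ge c(1+x)^{h+1}$. Take $\eta>0$ small and then $i$ large. The polynomial
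\[
g=(1-\eta)(Q_i^2-R_i)+\eta g_0
\]
is then positive on $\N$ and satisfies $e^{-\lambda}|g(0)-1|>\eps$. Since $g-1$ is orthogonal to the polynomials of degree at most $h$, we can write $g=1+\sum_{m=h+1}^Ka_m\chi_m$ with $K=\deg g$. This gives (\ref{far}). Positivity also implies $g(N)\ge c(1+N)^K$ on $\N$.

Let $s_i=\sum_jy_j^i$. The identity
\[
\sum_me_m(y)z^m=\exp\Bigl(\sum_{i\ge1}(-1)^{i-1}s_iz^i/i\Bigr)
\]
expresses $e_m$ as a polynomial of degree at most $m$ in $s_1,\dots,s_m$, which does not depend on the length of $y$. Its value at $(N-\lambda,N,\dots,N)$ is $\chi_m(N)$. So (\ref{sums}) with $\delta\le1$ implies $|\Psi(y)-g(N)|\le\kappa\delta(1+N)^K$, and $\Psi(y)>0$ if $\delta$ is small.\qed

\subsection*{Proof of Theorem \ref{main}-(iii)}

For the lower bounds, apply Lemma \ref{escape} with $h=1,2,3,4$ to the laws
\[
\delta_0\ \ (\lambda\to\infty),\qquad\delta_1\ \ (\lambda=1),\qquad\tfrac14\delta_0+\tfrac34\delta_4\ \ (\lambda=3),\qquad\tfrac23\delta_1+\tfrac13\delta_4\ \ (\lambda=2).
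\]
Their first $h$ factorial moments are $(0)$, $(1,0)$, $(3,9,18)$ and $(2,4,8,8)$, while those of $\pi_\lambda$ are the powers of $\lambda$.

Clearly $\eps_1\le1$. The other upper bounds follow from four estimates for $\nu\in\M_h(\lambda)$.
\begin{itemize}
\item If $h\ge1$, then $e^{-\lambda}-\nu(0)\le e^{-\lambda}-(1-\lambda)^+\le e^{-1}$.

\item If $h\ge2$, then $\nu(0)-e^{-\lambda}\le\frac14-e^{-3}$. Indeed, the Cauchy--Schwarz inequality gives the bound $b(\lambda)=(1+\lambda)^{-1}-e^{-\lambda}$, which increases on $[0,2]$ and decreases on $[3,\infty)$. On $[2,3]$ we integrate $(3-x)(4-x)/12\ge\un_{\{0\}}(x)$, as in \cite{DS}. This gives the bound $1-\lambda/2+\lambda^2/12-e^{-\lambda}$, which is convex there and equals $b$ at both ends. Finally, $b(2)<b(3)=\frac14-e^{-3}$.

\item If $h\ge3$, then $e^{-\lambda}-\nu(0)\le e^{-2}$. This is clear for $\lambda\ge2$. On $[0,2]$ we integrate $(1-x)(3-x)(4-x)/12\le\un_{\{0\}}(x)$ and obtain the bound $e^{-\lambda}-1+\lambda-5\lambda^2/12+\lambda^3/12$. Its second derivative is at least $\frac12\log2-\frac13>0$, and its values at the ends are $0$ and $e^{-2}$.

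\item If $h\ge4$, then $\nu(0)-e^{-\lambda}<e^{-2}$. Let $Q=\chi_0-\chi_1+\chi_2$ and $s=1+\lambda+\lambda^2/2$. Then $Q(0)=s$ and $\int Q^2d\nu=s$, so $\nu(0)-e^{-\lambda}\le1/s-e^{-\lambda}=\pi_\lambda([3,\infty))/s$. Numerator and denominator both increase with $\lambda$. On $[0,1]$, $[1,2]$, $[2,3]$ and $[3,\infty)$ the ratio is therefore at most $0.081$, $0.130$, $0.116$ and $0.118$, respectively, while $e^{-2}>0.135$.\qed
\end{itemize}

\end{document}
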